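\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{\bf Time Synchronization for Directed Networks with Bounded Drifts and Delays: Which Topologies Allow Polylogarithmic Error Between Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which directed networks allow scalable time synchronization between neighbors. The network is only required to have a spanning tree. The nodes start together, their drifts vary arbitrarily in $[1,\vartheta]$, delays and runs of dropouts are bounded but otherwise arbitrary, and the corrected clocks must run at rates in $[a,b]$. Graph parameters $X_1\ge X_2\ge\cdots$ are introduced, where $X_q$ measures how quickly $q$ nodes can broadcast to a growing connected set. It is proved that, for $\vartheta^{2q}\le b/a<\vartheta^{2q+1}$, the optimal worst-case error between neighbors lies between constant multiples of $X_q/\log 2D$ and $X_q^2\log 2D$ on every such network, $D$ being the largest finite distance. Consequently, a family of networks admits an error polylogarithmic in $D$, for some fixed $a$ and $b$, if and only if some $X_q$ is polylogarithmic on it. The lower bound holds for all algorithms. The upper bound is obtained by a new algorithm that knows the graph and is not restricted in message size or computation. Examples show that strong connectivity is neither necessary nor sufficient.
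\end{abstract}

\section{Introduction}

Sensor networks, networked control systems and large integrated circuits all depend on nearby devices agreeing on the time. Two families of methods are widely used: \emph{flooding} from a reference node \cite{ftsp}, and \emph{consensus} among peers \cite{sf,tian}. Stankovi\'c, Stankovi\'c and Johansson \cite{ssj} treated both in one framework. For clocks with constant drifts, they proved that the differences between corrected clocks remain bounded under random delays, noise and dropouts, on every \emph{directed} graph with a spanning tree. Their bound is not expressed in terms of the graph. They examined scalability by simulation, and observed that the effects of size and of connectivity are hard to tell apart. This leaves a basic question: \emph{on which graphs with a spanning tree is scalable synchronization possible at all?}

Unknown delays rule out exact synchronization \cite{fgk}, and the worst-case error between distant nodes grows linearly with the diameter \cite{bw}. Scalability is therefore judged by the error between \emph{neighbors}, following Fan and Lynch \cite{fl}. In their model drifts and delays vary within known bounds. For \emph{two-way} links the problem is solved: Lenzen, Locher and Wattenhofer \cite{llw} showed that the optimal error is $\Theta(\log D)$ when the corrected clocks run at rates in a suitable fixed interval. Later work covers weighted links \cite{ko}, changing topologies \cite{kllo} and slowly changing errors \cite{lenzen}, always with information flowing both ways. Much less is available for one-way links. Lenzen and Srinivas \cite{trix} obtain a logarithmic error in certain layered networks, provided delays and drifts are nearly constant. Impossibility results for string stability \cite{fs} concern chains of identical controllers. We know of no earlier result that decides the question for an arbitrary directed graph.

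In this paper the question is answered in the bounded-drift, bounded-delay model. A node is said to \emph{$x$-serve} a connected set $S$ if it reaches all of $S$ within $x(|S|-1)$ hops. Let $X_q$ be the least $x$ for which every growing sequence of connected sets can be served by $q$ nodes acting one after another, and let $\Lambda\le X_q$ be the least $x$ for which each single connected set can be served. Suppose that drifts lie in $[1,\vartheta]$, that corrected clocks must run at rates in $[a,b]$, and that the nodes start together. We prove that the optimal neighbor error $K^*$ of every graph with a spanning tree satisfies
\[
K^*\le C\,\Lambda X_q\log 2D\quad\text{if } b/a\ge\vartheta^{2q},
\qquad
K^*\ge \frac{c\,X_q}{\log 2D}\quad\text{if } b/a<\vartheta^{2q+1},
\]
with constants that do not depend on the graph. Thus each additional server costs a factor $\vartheta^2$ in the range of rates. The two bounds give a necessary and sufficient condition for polylogarithmic neighbor error.

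The upper bound comes from a tree of \emph{virtual clocks}, driven by the oscillators of the servers. Large parts of this tree synchronize in both directions even when the servers cannot hear each other, because the nodes that listen to them can simulate the exchange. The use of a fast and a slow mode is taken from \cite{llw,ko}, and trees with geometrically decreasing weights are familiar from \cite{bartal}. The virtual clocks are combined by a max--min formula, related to work functions \cite{bls} and to the shortest-path view of synchronization in \cite{hmm}.

The lower bound uses the rescaling of time from \cite{dhs}, and repeats it on shrinking scales as in \cite{fl,llw}. That drift alone can force neighbor errors was shown in \cite{mt}, and the importance of common ancestors for agreement is known from \cite{cfn}. Here these ideas are combined to show that every forced change of server lets the environment multiply the rate of some corrected clock by $\vartheta$.

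Several consequences are derived. Two-way networks admit a logarithmic error already at $b/a=\vartheta^2$, the smallest ratio that allows any bounded error. Hierarchies of two-way subnetworks with a fixed number of levels admit it for a larger fixed ratio. Every acyclic network has an error polynomial in its depth, and some strongly connected networks of degree three have an error linear in their size.

The results describe what is achievable in principle: the proposed algorithm knows the graph, sends messages of growing size and uses exponential computation. The lower bound needs time-varying drifts, so it does not conflict with \cite{ssj}.

\section{Synchronization Algorithm}

\subsection{Time and Network Models}

The network is a directed graph $\mathcal G=(\mathcal N,\mathcal E)$ with $n\ge2$ nodes, where an arc $(j,i)$ means that $i$ hears $j$. Let $d(j,i)$ be the length of a shortest directed path from $j$ to $i$, and $\infty$ if there is none. Let $D$ be the largest finite value of $d$, and put
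\[
L=\lceil\log_2D\rceil+1 .
\]
The \emph{local time} of node $i$ at absolute time $t\ge0$ is
\begin{equation}\label{clock}
\tau_i(t)=\beta_i+\int_0^t\alpha_i(s)\,ds ,
\end{equation}
where $\beta_i$ is the \emph{offset} and $\alpha_i(\cdot)$ the \emph{drift}. For fixed $\vartheta>1$ and a fixed integer $B\ge1$, we assume:

\medskip
(A1) $\mathcal G$ has a spanning tree, \emph{i.e.}, some node reaches all the others.

(A2) All nodes start at $t=0$. The offsets are arbitrary, and the drifts are arbitrary measurable functions with values in $[1,\vartheta]$.

(A3) Among any $B$ consecutive messages on an arc, at least one is delivered. Delays take arbitrary values in $(0,1]$. The local time stamps of arrivals may be exact or noisy.
\medskip

A \emph{scenario} consists of offsets, drifts, and a rule that assigns delays, dropouts and noise to messages. An \emph{algorithm} tells each node when and what to send, finitely often in any bounded period, and defines its \emph{corrected time} $\hat\tau_i(t)$. These may depend on $\mathcal G$, on private random bits, and on the node's \emph{history}, which consists of its local time and the stamped messages it has received. Given $0<a<b$, the algorithm is \emph{admissible} if, in every scenario,
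\begin{equation}\label{rate}
a(t-s)\le\hat\tau_i(t)-\hat\tau_i(s)\le b(t-s),\qquad 0\le s\le t,\quad i\in\mathcal N .
\end{equation}
Its \emph{neighbor error} is
\begin{equation}\label{K}
K=\sup E\,|\hat\tau_i(t)-\hat\tau_j(t)| ,
\end{equation}
where the supremum is over scenarios, times and arcs $(j,i)$, and the expectation is over the random bits, if any. The infimum of $K$ over admissible algorithms is denoted by $K^*$.

\subsection{Broadcast Stretch}

A \emph{walk} is a sequence of nodes in which consecutive terms are joined by an arc in either direction. A nonempty set of nodes is \emph{connected} if any two of its members are joined by a walk inside it. A \emph{chain} is a finite sequence of connected sets, each contained in the next.

\begin{definition}\label{def}
A node $z\in\mathcal N$ \emph{$x$-serves} a connected set $S$ if
\[
d(z,i)\le x(|S|-1)\qquad\text{for all } i\in S .
\]
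A \emph{$(q,x)$-cover} of a chain is a division of it into at most $q$ groups of consecutive sets, such that for each group one node $x$-serves all its sets. The \emph{broadcast stretch} $X_q$ is the least $x$ for which every chain has a $(q,x)$-cover, and $\infty$ if there is no such $x$. The least $x$ for which every connected set has an $x$-server is denoted by $\Lambda$.
\end{definition}

A server need not belong to the set it serves, but a singleton is served only by its own element. Under (A1),
\[
1\le\Lambda\le\cdots\le X_3\le X_2\le X_1,\qquad X_2\le D .
\]
In the rest of this section $q\ge1$ is fixed, $x=X_q$ is finite, and $h=B+1$.

\subsection{Tree of Virtual Clocks}

All nodes construct the same finite tree $\mathcal T$ in advance. Its elements are called \emph{vertices}, to distinguish them from nodes. Each vertex $v$ has a \emph{scale} $\ell(v)$ and a connected set $S_v$.

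The root has scale $L$ and set $\mathcal N$. It has one child for each walk with exactly $2^{L-1}$ terms. A vertex $v$ whose walk has $2^\ell$ terms has scale $\ell$, and $S_v$ is the set of nodes on that walk. If $\ell\ge1$, its two children correspond to the two halves of the walk. The set of a leaf consists of one node, called its \emph{host}.

The vertices are grouped into \emph{clusters}, working downwards. The root is the \emph{head} of a cluster of \emph{layer} $1$. A vertex $v$ joins the cluster of its parent if one node $x$-serves $S_u$ for all $u$ on the tree path from $v$ to the head of that cluster, ends included. In this case $v$ is called an \emph{inner child} of its parent. Otherwise $v$ becomes the head of a new cluster, whose layer is larger by one.

For every $v$ choose a \emph{carrier} $z_v$, a node that $x$-serves all the sets on the path from $v$ to the head of its own cluster. For each vertex $u$ on that path,
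\begin{equation}\label{carrier}
d(z_v,i)\le x\,2^{\ell(u)}\qquad\text{for all } i\in S_u .
\end{equation}
When $u$ is the root, this holds because $D\le2^L$. The carrier of a leaf is its host. Put
\begin{equation}\label{weights}
\rho_v=3\Lambda x\,2^{\ell(v)},\qquad w_v=4\vartheta bh\rho_v=w\,2^{\ell(v)},\qquad w=12\vartheta bh\Lambda x .
\end{equation}
If $v$ is not the root, the carriers of $v$ and of its parent both reach $S_v$. By (\ref{carrier}), they are joined by a walk of at most $3x2^{\ell(v)}$ steps. By the definition of $\Lambda$, some node reaches both of them within $\rho_v$ hops. We fix such a node $y_v$ and call it the \emph{beacon} of the edge between $v$ and its parent.

\subsection{Drift Correction Algorithm}

Node $z$ \emph{ticks} whenever $\tau_z-\beta_z$ is an integer, and this integer is the index of the tick. At each tick it creates a \emph{record} and broadcasts all the records it holds. A message arriving exactly at a tick is read first. The record of a tick occurring at time $s$ contains the name $z$, the index, and the numbers
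\[
\nu_{z,y}(s)=\text{largest index of a record of $y$ held by $z$ at time $s$},\qquad y\in\mathcal N ,
\]
the new record included. This is a vector time stamp in the sense of \cite{mattern}. Records of index $0$ contain only zeros and are held by all nodes from the start. Arrival stamps are never used.

Consider the edge between $v$ and its parent, with beacon $y=y_v$, and let $z,z'$ be its two carriers in either order. The \emph{partner} of a tick $s$ of $z$ is the latest tick $s'$ of $z'$ such that
\begin{equation}\label{partner}
\nu_{z',y}(s')\le\nu_{z,y}(s)-2\vartheta h\rho_v ,
\end{equation}
or $s'=0$ if there is no such tick. The pair $(s',s)$ acts as a message from $z'$ to $z$, although $\mathcal G$ may contain no path between them.

Each vertex $v$ has a \emph{virtual clock} $F_v$, with $F_v(0)=0$. At each tick of $z_v$ it chooses a mode, which is kept until the next tick. If $v$ is in layer $k$, then
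\begin{equation}\label{modes}
dF_v=a\vartheta^{q-k}\,d\tau_{z_v}\quad\text{(slow mode)},\qquad
dF_v=a\vartheta^{q+k-1}\,d\tau_{z_v}\quad\text{(fast mode)} .
\end{equation}
Let $s$ be a tick of $z_v$. For the parent and for each inner child $u$ of $v$, define the \emph{error function}
\begin{equation}\label{err}
e_u=F_u(s')-F_v(s),
\end{equation}
where $s'$ is the partner of $s$ on the edge between $u$ and $v$. The mode is given by the first applicable rule:
\begin{enumerate}
\item fast, if $e_u>3w_u$ for some inner child $u$;
\item slow, if $e_u<-3w_u$ for some inner child $u$;
\item fast, if $v$ has a parent $u$ and $e_u>0$;
\item slow.
\end{enumerate}
A partner of $s$ is either $0$ or earlier than $s$ (Lemma~\ref{lm1}), so the virtual clocks are well defined by induction over the ticks.

\begin{remark}
Inner children take priority over the parent. Influence therefore passes in both directions inside a cluster, and only downwards between clusters. This is why the range of rates is widened once per layer rather than once per scale.
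\end{remark}

\subsection{Corrected Local Time}

A node hosts many leaves and must merge their clocks. For leaves $\sigma,\sigma'$, let $\Delta(\sigma,\sigma')$ be their distance in $\mathcal T$ when the edge between $v$ and its parent has length $8w_v$. A \emph{lifting} of a walk $(i_0,\dots,i_N)$, $N\ge0$, is a sequence of leaves $(\sigma_0,\dots,\sigma_N)$ with hosts $i_0,\dots,i_N$. With $\kappa=16Lw$, define
\begin{equation}\label{output}
\hat\tau_i(t)=\sup_{(i_0,\dots,i_N),\ i_0=i}\ \ \min_{(\sigma_0,\dots,\sigma_N)}
\Big\{F_{\sigma_0}(t)+\sum_{l=1}^N\Delta(\sigma_{l-1},\sigma_l)-\kappa N\Big\},
\end{equation}
where the supremum is over walks and the minimum over their liftings. Only clocks hosted by $i$ occur in (\ref{output}). It is shown in the proof of Theorem~\ref{th1} that the supremum reduces to a finite maximum. The procedure is summarized as Algorithm~\ref{alg}.

\begin{algorithm}
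\caption{Synchronization at node $i$}\label{alg}
\begin{algorithmic}
\STATE Construct $\mathcal T$ with its clusters, carriers and beacons
\LOOP
\IF{a message arrives}
\STATE Store the records it contains
\ENDIF
\IF{the local clock ticks}
\STATE Create a record and broadcast all stored records
\STATE Find the mode of each hosted leaf by evaluating (\ref{partner})--(\ref{err}) and rules 1--4 recursively on the stored records
\ENDIF
\STATE Advance the hosted clocks by (\ref{modes}) and output (\ref{output})
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Error Analysis}

\subsection{Preliminaries}

Assumptions (A1)--(A3) are in force throughout, and the proofs are collected in the Appendix. In this subsection $X_q<\infty$ and $b/a\ge\vartheta^{2q}$. The first lemma bounds the number of layers and the age of the information used.

\begin{lemma}\label{lm1}
(i) No layer exceeds $q$. Hence the increments of every $F_v$ obey the bounds in (\ref{rate}).

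(ii) If $z\ne i$ and $d(z,i)<\infty$, then at time $t$ node $i$ holds all records of $z$ up to some tick that occurred at or after $t-h\,d(z,i)$.

(iii) On the edge between $v$ and its parent, every tick satisfying (\ref{partner}) occurs no later than $s-h\rho_v$, and the partner $s'$ of $s$ satisfies $0\le s-s'\le4\vartheta h\rho_v-1$.
\end{lemma}

A carrier may be unable to compute the clock that it drives. The hosts, however, can compute everything they need.

\begin{lemma}\label{lm2}
For every leaf $\sigma$ and every $t$, the host of $\sigma$ can compute $F_\sigma(t)$ from its history at time $t$.
\end{lemma}

The geometric decrease of the weights prevents errors from accumulating over the scales.

\begin{lemma}\label{lm3}
If $u$ is the parent of $v$, then $|F_u(t)-F_v(t)|\le8w_v$ for all $t$.
\end{lemma}

\subsection{Upper Bound}

\begin{theorem}\label{th1}
Let (A1)--(A3) hold, let $q\ge1$, $X_q<\infty$ and $b/a\ge\vartheta^{2q}$. Then Algorithm~\ref{alg} is admissible, and in every scenario
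\[
|\hat\tau_i(t)-\hat\tau_j(t)|\le192\,\vartheta b(B+1)\,\Lambda X_qL
\]
for all arcs $(j,i)$ and all $t\ge0$.
\end{theorem}

\begin{remark}
The bound holds for every realization of random delays, noise and dropouts that satisfies (A3). No independence or stationarity is needed. Independent dropouts with unbounded runs are not covered.
\end{remark}

\subsection{Lower Bound}

Every chain that is hard to cover limits all algorithms.

\begin{lemma}\label{lm4}
Let $q\ge1$, $b/a<\vartheta^{2q+1}$ and $x>0$. If some chain of $M$ sets has no $(q,x)$-cover, then
\[
K^*\ge\frac{c_q\,x}{M+q},\qquad c_q=\frac{\vartheta^{2q+1}a-b}{16\,\vartheta^{3q+1}} .
\]
\end{lemma}

\begin{theorem}\label{th2}
Let (A1)--(A3) hold, let $q\ge1$ and $b/a<\vartheta^{2q+1}$. Then
\[
K^*\ge\frac{c_q\,X_q}{4(L+q+2)} .
\]
In particular, $K^*=\infty$ if $X_q=\infty$. Moreover, $K^*=\infty$ on every network when $b/a<\vartheta^2$.
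\end{theorem}

\begin{remark}
The scenarios in the proof have no noise and no dropouts, and every delay lasts exactly one unit of the receiver's local time. The obstruction is caused by latency and changing drifts, and cannot be removed by more frequent or longer messages. We make no claim about constant drifts, or about delays that are i.i.d.\ in absolute time.
\end{remark}

\subsection{Gradient Property}

Fix $\vartheta$ and $B$. A quantity is \emph{polylogarithmic} on a family of graphs if it is at most $CL^C$ on every member, for one constant $C$. We say that the family has the \emph{gradient property} if $K^*$ is polylogarithmic on it for some fixed $0<a<b$.

\begin{corollary}\label{cor1}
Let (A1)--(A3) hold.

(i) If $\vartheta^{2q}\le b/a<\vartheta^{2q+1}$, there are $c,C>0$, depending only on $\vartheta,a,b,B$, such that on every graph
\[
c\,X_q/L\le K^*\le C\,\Lambda X_qL\le C\,X_q^2L .
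\]

(ii) A family of graphs has the gradient property if and only if $X_q$ is polylogarithmic on it for some fixed $q$.
\end{corollary}

\begin{remark}
Part (i) determines $K^*$ within a factor $O(L^2)$ when $\Lambda$ is bounded. We do not know whether the factor $\Lambda$ is necessary. For the remaining ratios, $\vartheta^{2q+1}\le b/a<\vartheta^{2q+2}$, the same bounds hold with $X_{q+1}$ on the left. Neither gap affects part (ii).
\end{remark}

\begin{remark}
Allowing moderate jumps does not change part (ii). Suppose that a clock obeys (\ref{rate}) only up to an additive term $J$. Its owner can run a second clock from the same initial value, choosing at each tick the multiplier $b$ if the second clock is not ahead, and $a/\vartheta$ otherwise. The new rates lie in $[a/\vartheta,\vartheta b]$. Comparison with the last tick at which the difference had the other sign shows that the two clocks stay within $J+\vartheta b$.
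\end{remark}

\subsection{Special Cases}

The first stretch is the longest return path of a link:
\[
X_1=\max_{(j,i)\in\mathcal E}d(i,j).
\]
Indeed, the chain $\{i\}\subset\{i,j\}$ forces $X_1\ge d(i,j)$. Conversely, with $x$ equal to this maximum, any node of the smallest set of a chain $x$-serves the whole chain.

In a two-way network $X_1=\Lambda=1$, so Theorem~\ref{th1} gives $K^*=O(\log 2D)$, the order found in \cite{llw}. The constants are much worse than those of \cite{llw}, but the result holds down to $b/a=\vartheta^2$, which is the limit by Theorem~\ref{th2}. For comparison, the bounds in \cite{lenzen} have $b/a=\vartheta(1+\mu)$ and a logarithm to the base $\mu/(\vartheta-1)$, and so require $b/a>\vartheta^2$.

\subsection{The Flooding Scheme}

A flooding scheme uses the arcs of an acyclic graph, whose unique source is the reference node. Let the \emph{depth} $D_0$ be the largest distance from that node.

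\begin{corollary}\label{cor2}
Let (A1)--(A3) hold and let $\mathcal G$ be acyclic. If $q\ge2$, $b/a<\vartheta^{2q+1}$ and $D_0\ge2^q$, then
\[
K^*\ge\frac{c_q}{4(2q+1)}\,D_0^{1/(q-1)} .
\]
\end{corollary}

This error appears on the arcs that the scheme actually uses, however many parents each node has.

\section{Examples}

The following three families show that strong connectivity does not decide scalability.

\medskip\noindent
\emph{Hierarchies of two-way subnetworks.} Arrange connected two-way networks of any sizes in a rooted tree with at most $q$ levels, and join each one to each of its children by a single one-way arc. Every connected set meets a unique highest subnetwork. Along a chain, this subnetwork takes at most $q$ successive values, which divide the chain into groups. In each group, choose a node that lies in the smallest set and in the highest subnetwork. A simple walk from this node inside any set of the group crosses one-way arcs only forwards, so the node $1$-serves the group. Hence $X_q=\Lambda=1$, and $K^*=O(\log 2D)$ for $b/a\ge\vartheta^{2q}$. With two or more levels, these networks are not strongly connected.

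\medskip\noindent
\emph{One-way rings.} A connected set is served by its first node, so $\Lambda=1$. Given a chain, let $i$ lie in its smallest set and put $y=\lceil n^{1/q}\rceil$. The singleton, if present, is served by $i$. For $1\le m<q$, the sets with $y^{m-1}\le|S|-1<y^m$ are $(y+1)$-served by the node $y^m$ steps upstream of $i$. All larger sets are $y$-served by every node. Hence $X_q\le y+1$.

Conversely, let $n\ge2^{q+1}$ and $x=(n/2)^{1/q}-1\ge1$. Number the nodes by their distance to a fixed node. Put $k_0=0$, $k_{m+1}=\lfloor(1+x)k_m\rfloor+1$ and $S_m=\{0,\dots,k_m\}$. Since $(1+x)k_q<2(1+x)^q=n$, the $x$-servers of $S_m$ lie in $[k_m,(1+x)k_m]$ for $m\le q$. These intervals are disjoint, so $S_0,\dots,S_q$ has no $(q,x)$-cover. By Lemma~\ref{lm4} and Theorem~\ref{th1}, for $\vartheta^{2q}\le b/a<\vartheta^{2q+1}$ the optimal error is $\Omega(n^{1/q})$ and $O(n^{1/q}\log n)$. The dependence on $q$ in Corollary~\ref{cor1} is therefore essential.

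\medskip\noindent
\emph{Merging paths.} Let two otherwise disjoint directed paths of length $r$ lead from a node $o$ to nodes $i$ and $j$. Let a further node $e$ hear $i$ and $j$, and add a directed path of length $r$ from $e$ to $o$. The graph is strongly connected, has $n=3r+1$ nodes, and has total degree at most three. Any node reaches at least one of $i,j$ only through $o$, so the set $\{i,e,j\}$ has no $(r/3)$-server. Lemma~\ref{lm4} with $M=1$ gives $K^*=\Omega(n)$ for every fixed pair $a,b$.

\section{Conclusion}

For directed networks with bounded drifts, delays and runs of dropouts, the optimal worst-case error between neighbors has been bounded from both sides in terms of the broadcast stretch. This identifies exactly the families of networks in which a polylogarithmic error is compatible with a fixed range of clock rates. The condition is that every growing connected set can be served from nearby by a bounded number of nodes in turn. It remains open whether the factor $\Lambda$ can be removed, and whether the upper bound can be reached on general graphs with short messages and polynomial computation.

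\appendix

\section{Proof of Lemma~\ref{lm1}}

(i) Suppose that a downward path from the root meets the heads $v_1,\dots,v_{q+1}$ of successive clusters. The sets on this path form a chain. For each $k\le q$, the sets from $v_k$ to $v_{k+1}$ inclusive have no common $x$-server, since otherwise $v_{k+1}$ would have joined the cluster of $v_k$. Any cover must therefore be cut between $v_k$ and $v_{k+1}$, and has at least $q+1$ groups. This contradicts $x=X_q$.

By (\ref{modes}), the rate of a clock of layer $k$ lies in
\begin{equation}\label{ranges}
[a\vartheta^{q-k},a\vartheta^{q-k+1}]\ \text{ when slow},\qquad
[a\vartheta^{q+k-1},a\vartheta^{q+k}]\ \text{ when fast}.
\end{equation}
Both intervals are contained in $[a,b]$.

(ii) Consecutive ticks of a node are between $1/\vartheta$ and $1$ apart. Let $(j,i)$ be an arc and $t\ge h$. The interval $[t-h,t-1]$ contains at least $B$ ticks of $j$, and the broadcast made at one of them reaches $i$ by time $t$. Every broadcast contains all the records of its sender, so the claim follows by induction along a shortest path. If $t-h\,d(z,i)\le0$, the record of index $0$ suffices.

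(iii) Write $\rho=\rho_v$, and let $t_y(m)$ be the time of the tick of $y$ with index $m$. By (ii), for every tick $s$ of $z$,
\[
s-h\rho\le t_y(\nu_{z,y}(s))\le s .
\]
This also holds if $y=z$, and the same bounds hold for $z'$. If a tick $s'$ satisfies (\ref{partner}), then
\[
s'-h\rho\le t_y(\nu_{z',y}(s'))\le t_y(\nu_{z,y}(s))-2h\rho\le s-2h\rho ,
\]
which is the first claim.

Now let $s'$ be the partner, and let $s''$ be the first tick of $z'$ that violates (\ref{partner}). Since $\nu_{z',y}$ is nondecreasing, $s''\le s'+1$. Also
\[
s''\ge t_y(\nu_{z',y}(s''))\ge t_y(\nu_{z,y}(s))-2\vartheta h\rho\ge s-3\vartheta h\rho .
\]
As $h\rho\ge2$, we obtain $s-s'\le3\vartheta h\rho+1\le4\vartheta h\rho-1$.

\section{Proof of Lemma~\ref{lm2}}

Let $i=z_\sigma$ be the host, and call the path from $\sigma$ to the root the \emph{branch}. Node $i$ reads its own clock, so it only needs the modes of $\sigma$ at its ticks up to time $t$.

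The value of a virtual clock at a tick is determined by its earlier modes. The mode of a vertex $v$ at a tick $s$ is determined by the record of that tick, by the earlier modes of $v$, and by records and modes belonging to its parent and inner children. By Lemma~\ref{lm1}(iii), across an edge with parameter $\rho$ only tick $0$ and ticks no later than $s-h\rho$ are involved. This includes the search for the partner: if all those records are stored, the latest stored record satisfying (\ref{partner}) is the correct one.

Unfold this recursion from $\sigma$. It moves only to parents and inner children, so it visits only clusters that meet the branch. Let $u\ne\sigma$ be a visited vertex, and let $u^*$ be the lowest vertex of the branch that is $u$ or an ancestor of $u$. Then $u^*\ne\sigma$. The head of the cluster of $u$ lies on the branch, so $u^*$ lies between $u$ and that head. Since $i\in S_{u^*}$, (\ref{carrier}) gives $d(z_u,i)\le x2^{\ell(u^*)}$.

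Let $v$ be the child of $u^*$ on the branch. Every route in $\mathcal T$ from $\sigma$ to $u$ crosses the edge between $v$ and $u^*$, and
\[
\rho_v=3\Lambda x\,2^{\ell(u^*)-1}\ge d(z_u,i).
\]
Apart from record $0$, the recursion therefore needs at $u$ only records of ticks of $z_u$ no later than $t-h\,d(z_u,i)$. Node $i$ holds them by Lemma~\ref{lm1}(ii), or trivially if $z_u=i$.

\section{Proof of Lemma~\ref{lm3}}

In this proof ``child'' means inner child. Let $s$ be the last tick of $z_v$ not after $t$, and let $u$ be the parent or a child of $v$. Then
\[
F_u(t)-F_v(t)-e_u=[F_u(t)-F_u(s')]-[F_v(t)-F_v(s)],
\]
and both brackets lie in $[0,b(s-s'+1)]$. By Lemma~\ref{lm1}(iii) and (\ref{weights}), $e_u$ equals the current difference $F_u(t)-F_v(t)$ within $w_v$ if $u$ is the parent, and within $w_u$ if $u$ is a child. Rules 1--4 thus imply the following statements about the true clock values at any time.

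\begin{itemize}
\item[(F)] Suppose that no child $u$ is more than $2w_u$ behind $v$. If some child $u$ is at least $5w_u$ ahead of $v$, or the parent is at least $2w_v$ ahead, then $v$ is fast.
\item[(S)] Suppose that no child $u$ is more than $2w_u$ ahead of $v$. If some child $u$ is at least $5w_u$ behind $v$, or the parent is at least $2w_v$ behind, then $v$ is slow.
\end{itemize}

Let $u$ range over $v$ and its descendants in the same cluster. Let $\lambda(v,u)$ be the sum of $2w_{u'}$ over the vertices $u'\ne v$ on the path from $u$ to $v$, and define
\[
P_v=\min_u\{F_u+\lambda(v,u)\},\qquad Q_v=\max_u\{F_u-\lambda(v,u)\}.
\]
These are Lipschitz functions of time that vanish at $0$, and $P_v\le F_v\le Q_v$. At almost every time, the derivative of each equals the rate of any clock attaining it.

If $u$ attains $P_v$, no child $u'$ of $u$ is more than $2w_{u'}$ behind $u$. If in addition $u\ne v$, the parent of $u$ is at least $2w_u$ ahead of $u$. By (F), and symmetrically by (S),
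\begin{equation}\label{ext}
\text{every minimizer $u\ne v$ is fast, and every maximizer $u\ne v$ is slow.}
\end{equation}

We show by induction on the scale that
\begin{equation}\label{range}
Q_v-P_v\le3w_v .
\end{equation}
This is trivial if $v$ has no children. Otherwise, consider a time at which $Q_v-P_v>3w_v$, and suppose that $v$ is a minimizer. Then $Q_v>F_v+3w_v$, so $Q_v=Q_u-2w_u$ for some child $u$. By induction $Q_u\le F_u+3w_u$, and hence
\[
F_u-F_v>3w_v-w_u=5w_u .
\]
By (F), $v$ is fast. Symmetrically, $v$ is slow if it is a maximizer. Together with (\ref{ext}), all minimizers are fast and all maximizers are slow. By (\ref{ranges}), the derivative of $Q_v-P_v$ is nonpositive at almost every time at which (\ref{range}) fails. Since $Q_v-P_v$ starts at $0$, (\ref{range}) never fails.

Now let $u$ be the parent of $v$. If both are in one cluster, then
\[
|F_u-F_v|\le Q_u-P_u+2w_v\le8w_v .
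\]
Otherwise $v$ is a head of some layer $k$, and $u$ is in layer $k-1$. By (\ref{ranges}), the rate of $F_u$ is no larger than any fast rate and no smaller than any slow rate of layer $k$. Whenever $P_v<F_u-2w_v$, all minimizers are fast: this follows from (F) for $v$ itself and from (\ref{ext}) for the others. Hence $P_v\ge F_u-2w_v$ at all times. Likewise $Q_v\le F_u+2w_v$, so $|F_u-F_v|\le2w_v$.

\section{Proof of Theorem~\ref{th1}}

By Lemma~\ref{lm3}, for all leaves and all times,
\begin{equation}\label{lip}
|F_\sigma(t)-F_{\sigma'}(t)|\le\Delta(\sigma,\sigma').
\end{equation}

We first find a cheap lifting of any walk $(i_0,\dots,i_N)$. Extend the walk if necessary and cut it into pieces of $2^{L-1}$ terms. Each piece is a child of the root, and we lift its terms to the corresponding leaves below that child. For $0\le\ell<L$, the tree path from $\sigma_{l-1}$ to $\sigma_l$ contains at most two edges whose lower end has scale $\ell$, and none unless $2^\ell$ divides $l$. Therefore
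\begin{equation}\label{lift}
\sum_{l=1}^N\Delta(\sigma_{l-1},\sigma_l)\le\sum_{\ell=0}^{L-1}\frac{N}{2^\ell}\,16w2^\ell=\kappa N .
\end{equation}

By (\ref{lift}), the supremum in (\ref{output}) is at most $bt$, so it is finite. Each expression in braces obeys (\ref{rate}) by Lemma~\ref{lm1}(i), and these bounds are preserved by minima and suprema. By Lemma~\ref{lm2}, $\hat\tau_i(t)$ is determined by the history of $i$. The algorithm is thus admissible.

Let $i$ and $j$ be joined by an arc in either direction. Take any walk starting at $j$, and put $i$ in front of it. For every lifting of the longer walk, (\ref{lip}) gives $F_{\sigma_0}+\Delta(\sigma_0,\sigma_1)\ge F_{\sigma_1}$. The minimum in (\ref{output}) for the longer walk is therefore at least the minimum for the original walk, less $\kappa$. Taking suprema gives $\hat\tau_i\ge\hat\tau_j-\kappa$. By symmetry,
\[
|\hat\tau_i-\hat\tau_j|\le\kappa=192\,\vartheta bh\Lambda X_qL .
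\]

It remains to see that (\ref{output}) is a finite formula. The term belonging to a walk $W$ can be written as $\min_\sigma\{F_\sigma+g_W(\sigma)\}$, where $\sigma$ ranges over the leaves hosted by $i$ and $g_W$ takes values in $w\mathbb Z$. We have $\min g_W\le0$ by (\ref{lift}), and $\max g_W-\min g_W\le\max\Delta$ by the triangle inequality. If $\min g_W<-\max\Delta$, then by (\ref{lip}) the term is smaller than that of the walk with $N=0$, and can be dropped. Only finitely many different functions $g_W$ remain.

\section{Proof of Lemma~\ref{lm4}}

Fix an admissible algorithm with $K<\infty$. Call a scenario \emph{standard} if the offsets are zero, there is no noise and no dropout, and each message arrives when the receiver's clock has advanced by one unit since the moment of sending. A standard scenario is determined by its drifts, and its delays lie in $[1/\vartheta,1]$. Two facts hold for every value of the random bits.

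\begin{itemize}
\item[(P1)] Suppose that two standard scenarios agree before $t_0$, and that on $[t_0,t_0+T]$ their drifts agree at all nodes $z$ with $d(z,v)\le\vartheta T$. Then node $v$ has the same history in both up to time $t_0+T$.
\item[(P2)] Suppose that all drifts equal $1$ from $t_0$ on. Replacing them all by $\vartheta$ from $t_0$ on moves every event at a time $t\ge t_0$ to $t_0+(t-t_0)/\vartheta$, and preserves the histories and corrected times at corresponding instants.
\end{itemize}

For (P1), call a node \emph{altered} if its drifts differ on $[t_0,t_0+T]$. An arrival time depends only on the sending time and the receiver's clock, and each hop takes at least $1/\vartheta$. By induction on $k$, a node at distance at least $k$ from all altered nodes behaves identically at those times up to $t_0+T$ that precede $t_0+k/\vartheta$. For $v$ we may take $k>\vartheta T$. Fact (P2) holds because both the algorithm and the delivery rule refer only to local clocks.

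\medskip\noindent
\emph{Moves.} A \emph{state} consists of a standard scenario, a time interval $I$, a current node $v$, and a set $Z$ of nodes, such that every node outside $Z$ has drift $1$ from the beginning of $I$ onwards. Its \emph{value} $R$ is the expected increment of $\hat\tau_v$ over $I$, divided by $|I|$. By (\ref{rate}), $a\le R\le b$. The following moves lead from states to states.

\begin{itemize}
\item \emph{Shrink.} Divide $I$ into equal parts and keep one on which the value is at least $R$.
\item \emph{Hop.} Replace $v$ by a node joined to it by an arc in either direction. By (\ref{K}), $R$ changes by at most $2K/|I|$.
\item \emph{Clean.} For each $z\in Z$ with $d(z,v)>\vartheta|I|$, set its drift to $1$ from the beginning of $I$ onwards and remove it from $Z$. By (P1), $R$ is unchanged.
\item \emph{Rescale.} If $Z=\emptyset$, set all drifts to $\vartheta$ from the beginning of $I$ onwards, shorten $I$ by the factor $\vartheta$ keeping its left end, and put $Z=\mathcal N$. By (P2), $R$ is multiplied by $\vartheta$.
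\end{itemize}

\noindent
\emph{Passes.} Fix a node $v_*$ in the smallest set of the given chain. For a set $S$ of the chain put $r_S=x(|S|-1)$. A \emph{pass} over $S$ starts and ends at $v_*$.

If $|S|>1$, the pass is as follows. If $|I|>r_S/\vartheta$, first shrink $I$ to a length in $[r_S/(2\vartheta),r_S/\vartheta]$. Then go around an undirected spanning tree of $S$ in $2(|S|-1)$ hops, cleaning at every node. If $|S|=1$, shrink $I$ to a length below $1/\vartheta$ and clean. In either case, every node that remains in $Z$ is an $x$-server of $S$.

Let $\gamma$ be the value of $v_*$ on $[0,T]$ when all drifts are $1$, where $T=\vartheta xn$. By (P2), its value on $[0,T/\vartheta]$ is $\vartheta\gamma$ when all drifts are $\vartheta$. Start from the latter state with $Z=\mathcal N$, and make passes over the sets from the largest to the smallest. If a pass ends with $Z\ne\emptyset$, call it \emph{successful} and go to the next set. If it ends with $Z=\emptyset$, rescale and repeat the same set. Stop at the $q$-th rescaling.

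The $q$-th rescaling does occur. Otherwise every set has a successful pass, and the rescalings divide these passes into at most $q$ consecutive groups. A node left in $Z$ after the last pass of a group $x$-serves all sets of that group. This would be a $(q,x)$-cover.

\medskip\noindent
\emph{Estimate.} There are at most $M+q$ passes. The numbers $r_S$ do not increase, and each pass is preceded by at most $q-1$ rescalings. Hence $|I|\ge r_S/(2\vartheta^q)$ during the hops of a pass over $S$, and these hops change $R$ by at most
\[
2(|S|-1)\cdot2K\cdot\frac{2\vartheta^q}{r_S}=\frac{8\vartheta^qK}{x}.
\]
Put $\varepsilon=8\vartheta^q(M+q)K/x$. Each loss is later multiplied by at most $\vartheta^q$, so the final state gives
\begin{equation}\label{up}
b\ge\vartheta^q(\vartheta\gamma-\varepsilon).
\end{equation}

Now exchange the drifts $1$ and $\vartheta$ in the definitions of states and moves. Shrinking keeps a part whose value is at most $R$. Rescaling lengthens $I$ by the factor $\vartheta$ and divides $R$ by $\vartheta$. Start from the scenario with all drifts $1$, with $I=[0,T]$ and $Z=\mathcal N$. The same procedure and the same bound on $|I|$ give
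\begin{equation}\label{down}
a\le\vartheta^{-q}\gamma+\varepsilon .
\end{equation}
Eliminating $\gamma$ from (\ref{up}) and (\ref{down}) yields $\vartheta^{2q+1}a-b\le2\vartheta^{2q+1}\varepsilon$, which is the stated bound.

\section{Proof of Theorem~\ref{th2}}

Put $x=X_q/2$ if $X_q$ is finite, and take any $x\ge1/2$ otherwise. Some chain has no $(q,x)$-cover. Classify its sets by $k=|S|-1$ into at most $L+2$ classes:
\[
k=0;\qquad 2^\ell\le k<2^{\ell+1}\quad(0\le\ell<L);\qquad k\ge2^L .
\]
Keep only the largest set of each nonempty class.

A node that $(x/2)$-serves the kept set $x$-serves every set of its class. This is trivial for the first class. In the middle classes, the values of $k$ differ by less than a factor two. In the last class, the node reaches all the nodes concerned within $D\le xk$ hops.

The shortened chain therefore has no $(q,x/2)$-cover. Lemma~\ref{lm4} with $M\le L+2$ proves the first two claims.

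For the last claim, suppose that an admissible algorithm has $K<\infty$. Take a standard scenario in which two neighbors $i,j$ have constant drifts $1$ and $\vartheta$. Their values $\gamma_i,\gamma_j$ on $[0,T]$ differ by at most $2K/T$. Starting at $i$ with $Z=\mathcal N\setminus\{i\}$, shrink below length $1/\vartheta$, clean and rescale. This gives $b\ge\vartheta\gamma_i$. The exchanged moves at $j$ give $a\le\gamma_j/\vartheta$. Thus $b\ge\vartheta^2a-2\vartheta K/T$ for every $T$, and $b/a\ge\vartheta^2$.

\section{Proof of Corollary~\ref{cor1}}

Part (i) combines Theorems~\ref{th1} and~\ref{th2} with $\Lambda\le X_q$. For (ii), if $X_q$ is polylogarithmic, apply Theorem~\ref{th1} with $a=1$ and $b=\vartheta^{2q}$. If $K^*$ is polylogarithmic for some $a,b$, choose $q$ with $\vartheta^{2q+1}>b/a$. Theorem~\ref{th2} then gives $X_q\le4(L+q+2)K^*/c_q$.

\section{Proof of Corollary~\ref{cor2}}

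Put $x=(D_0/2)^{1/(q-1)}-1$, so that $x\ge1$ and $x\ge D_0^{1/(q-1)}/4$. Fix a topological order of the nodes. We construct a chain $S_0,\dots,S_q$ and nodes $v_0,\dots,v_q$, such that $S_m$ contains a directed path from $v_m$ to $v_0$ and
\[
k_m=|S_m|-1\le\frac{(1+x)^m-1}{x}.
\]
Let $v_0$ be at distance $D_0$ from the reference node, and put $S_0=\{v_0\}$.

Let $m<q$. All $x$-servers of $S_m$ belong to $A=\{z:d(z,v_m)\le xk_m\}$. Every node of $A$ reaches $v_0$ within $(1+x)k_m<2(1+x)^{q-1}=D_0$ hops, so $A$ does not contain the reference node. The first node of $A$ in the topological order thus has an in-neighbor $v_{m+1}$. This node precedes all of $A$, so no node of $A$ reaches it. Form $S_{m+1}$ by adding to $S_m$ a shortest path from $v_{m+1}$ to $v_m$. Then $k_{m+1}\le(1+x)k_m+1$, and no node $x$-serves both $S_m$ and $S_{m+1}$.

The chain has no $(q,x)$-cover, and Lemma~\ref{lm4} with $M=q+1$ completes the proof.

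\end{document}
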